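# A SHORT PROOF OF THE DISTRIBUTION FORMULA FOR MEANS OF NORMALIZED RANDOM MEASURES WITH INDEPENDENT INCREMENTS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the existence criterion and of the formula, both due to Regazzini, Lijoi and Prünster, for the prior distribution of a mean of a normalized increasing additive process. Besides basic integration theory, it uses only the generating function of the Poisson distribution and Dirichlet's integral. The integral in the formula is understood as improper at the origin. Two examples complete the picture: it converges absolutely there when the Lévy density is nonincreasing, but in general it need not exist in the Lebesgue sense.

*AMS 2000 subject classifications.* Primary 62F15; secondary 60G57.

*Key words and phrases.* Dirichlet's integral, increasing additive process, normalized random measure, Poisson random measure, random mean.

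## 1. Introduction.

The subject of this paper is the main result of Regazzini, Lijoi and Prünster (2003), henceforth RLP. It consists of a criterion for the existence of a mean of a normalized random measure with independent increments (their Proposition 1) and a formula for the distribution of that mean (their Proposition 2). There are two reasons for returning to it:

1. Both statements follow in about a page from the definition of a Poisson random measure, with no additional hypothesis.
2. The estimate that makes up the published proof of the formula is not needed, and it is not valid in general.

As to the first point, RLP establish the criterion by studying sine and cosine integrals separately on two regions, once for each direction of the equivalence. They also use a representation through tail integrals and the continuity theorem for characteristic functions. For the formula they quote the inversion theorem of Gurland (1948), and then estimate the integrand near the origin by splitting it into five terms. In our proof, one averaging inequality replaces the analysis of the trigonometric condition. The formula then follows by dominated convergence, with no continuity theorem, no quoted inversion theorem and no estimate at the origin.

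As to the second point, the purpose of that estimate is to show that the integrand is absolutely integrable near zero. We exhibit a process that meets all the assumptions of RLP and for which this is false. In full generality the integral therefore has to be read as improper at zero, and this is the form we prove. Whenever the Lebesgue integral exists, the two readings agree.

Our ingredients have classical origins. The reduction of a ratio to the sign of a linear combination is the one used by Gurland (1948) and RLP; for the Dirichlet process, see Regazzini, Guglielmi and Di Nunno (2002). The convergence criterion and the exponential formula for Poisson sums are known as Campbell's theorem, and are commonly reached through simple functions [Kingman (1993), Section 3.2]. Taking expectations in Dirichlet's integral is the argument of Gurland (1948) and Gil-Pelaez (1951). We prove what we need of these results and claim no novelty for them. They do not give the sufficiency of the trigonometric condition of RLP. For that step we adapt the idea behind the Denjoy–Luzin theorem [Zygmund (1959), Chapter VI], which is to integrate over a set on which a finite function is bounded. Wendel (1961) showed that the Gil-Pelaez integral of a general distribution may fail to converge absolutely; our example shows that this happens within the present class.

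Among later contributions, Nieto-Barajas, Prünster and Walker (2004) and James, Lijoi and Prünster (2010) build on the two propositions and refer to RLP for them. Pitman (2018) gives a simplified theory of random means with i.i.d. locations independent of the weights, an assumption not made here. The area is reviewed in Lijoi and Prünster (2009). The results of RLP on posterior distributions are outside the scope of this paper.

Section 2 fixes the setting, and Section 3 states the criterion and the formula. Section 4 contains the two examples, on which the main proof does not depend. All proofs are collected in the Appendix.

## 2. Preliminaries and notation.

Our assumptions are those of RLP. Let $\{\nu_t:t\ge0\}$ be measures on $(0,+\infty)$ with $\nu_0=0$ and $\int(1\wedge v)\,\nu_t(dv)<+\infty$. Suppose that $t\mapsto\nu_t(B)$ is nondecreasing for every Borel set $B$, and continuous when $B$ is bounded away from zero. The associated *increasing additive process* $\{\xi_t:t\ge0\}$ is the sum of its jumps. The pairs $(s,v)$ of jump times and jump sizes form a Poisson random measure whose intensity gives mass $\nu_t(B)$ to $(0,t]\times B$.

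Take a finite measure $\alpha$ on $\mathbb R$, with total mass $a>0$ and distribution function (d.f.) $A$, such that $\nu_a((0,+\infty))=+\infty$. Move each pair $(s,v)$ with $s<a$ to $(G_\alpha(s),v)$, where $G_\alpha(s):=\inf\{x:A(x)\ge s\}$. The result is a Poisson random measure
$$J=\sum_j\delta_{(X_j,V_j)}$$
on $\mathbb R\times(0,+\infty)$, whose intensity we call $\nu$. (In RLP these are $J_\alpha$ and $\tilde\nu_\alpha$.) Thus, for disjoint sets $B_1,\dots,B_k$ of finite $\nu$-measure, the counts $J(B_i)$ are independent Poisson variables with means $\nu(B_i)$. Note that
$$\nu\{v>1/n\}=\nu_a((1/n,+\infty))<+\infty,\qquad n\ge1.\tag{1}$$

Almost surely there is no jump at time $a$. Since $G_\alpha(s)\le x$ if and only if $s\le A(x)$, the measure with d.f. $x\mapsto\xi_{A(x)}$ is $\tilde\xi=\sum_jV_j\delta_{X_j}$. It is called a *random measure with independent increments* (RMI). Its total mass $\xi_a$ is a.s. finite and positive, and
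$$\tilde\varphi:=\tilde\xi/\tilde\xi(\mathbb R)\tag{2}$$
is the corresponding *normalized* RMI.

For any measure $\mu$ we write $\mu(h)=\int h\,d\mu$ and $\mu|h|=\int|h|\,d\mu$. We also use the sine integral
$$\operatorname{Si}(y):=\int_0^y\frac{\sin u}{u}\,du.$$
It is continuous, vanishes at $0$ and tends to $\pm\pi/2$ as $y\to\pm\infty$ (Dirichlet's integral). In particular, it is bounded.

## 3. Existence and distribution of means of a normalized RMI.

Given a measurable $f:\mathbb R\to\mathbb R$ and $\sigma\in\mathbb R$, put
$$g_\sigma(x,v):=v\,(f(x)-\sigma).$$
Then $\tilde\xi|f|=J|g_0|$, and by (2) this is finite exactly when $\tilde\varphi|f|$ is. In the next statement, (i)–(iii) are the conditions of RLP and (iv) is the one in Campbell's theorem.

**PROPOSITION 1.** *Let $\tilde\varphi$ be a normalized RMI and let $f:\mathbb R\to\mathbb R$ be measurable. Each of the following conditions implies the others:*

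(i) $\tilde\varphi|f|$ *and* $\tilde\xi|f|$ *are a.s. finite.*

(ii) $\nu(1-e^{-\lambda|g_0|})<+\infty$ *for all* $\lambda>0$.

(iii) $\nu(1-\cos(tg_0))<+\infty$ *and* $\nu|\sin(tg_0)|<+\infty$ *for all* $t\in\mathbb R$.

(iv) $\nu(1\wedge|g_0|)<+\infty$.

The proof gives slightly more: the sine condition in (iii), for $0<t<1$ alone, is already sufficient.

When these conditions hold for $f$, they hold for $f-\sigma$, because $\tilde\varphi|f-\sigma|\le\tilde\varphi|f|+|\sigma|$. We may therefore define
$$C_\sigma(t):=\int\big[1-\cos\big(tv(f(x)-\sigma)\big)\big]\,\nu(dx\,dv),$$
$$S_\sigma(t):=\int\sin\big(tv(f(x)-\sigma)\big)\,\nu(dx\,dv).$$

**PROPOSITION 2.** *Suppose that $f$ satisfies the conditions of Proposition 1, and denote the d.f. of $\tilde\varphi(f)$ by $\mathbb F$. Then, for all $\sigma\in\mathbb R$,*
$$\frac12[\mathbb F(\sigma)+\mathbb F(\sigma-0)]=\frac12-\frac1\pi\lim_{T\uparrow+\infty}\int_0^T\frac1t\,e^{-C_\sigma(t)}\sin S_\sigma(t)\,dt.\tag{3}$$
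*Here $\int_0^T$ stands for $\lim_{\varepsilon\downarrow0}\int_\varepsilon^T$, which exists and is finite for every $T>0$.*

The choice $f(x)=x$ gives the formula in Proposition 2 of RLP.

## 4. Two illustrative examples.

We now ask whether $\int_0^T$ in (3) is also a Lebesgue integral. By (iv) applied to $f-\sigma$ and dominated convergence, $C_\sigma$ and $S_\sigma$ are continuous, and both vanish at $0$. For small $t$, the modulus of the integrand thus lies between $|S_\sigma(t)|/(2t)$ and $|S_\sigma(t)|/t$. Absolute integrability on $(0,T)$ is therefore equivalent to
$$\int_0^1\frac{|S_\sigma(t)|}{t}\,dt<+\infty.\tag{4}$$

### 4.1. *Nonincreasing Lévy densities.*

Suppose that
$$\nu(dx\,dv)=r(x,v)\,\alpha(dx)\,dv,\qquad v\mapsto r(x,v)\text{ nonincreasing for each }x.\tag{5}$$

**PROPOSITION 3.** *Under* (5), *condition* (4) *holds for every $\sigma\in\mathbb R$ and every $f$ satisfying the conditions of Proposition 1.*

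This covers both families studied in Section 5 of RLP. One is the stable density $cv^{-1-\gamma}$, with $c>0$ and $0<\gamma<1$. The other is
$$\frac{1-e^{-\gamma v}}{v}\cdot\frac1{e^v-1},\qquad\gamma>0,$$
a product of two positive decreasing functions, which gives the Dirichlet process when $\gamma=1$. The use of a Lebesgue integral at the origin is thus justified in those applications.

### 4.2. *A normalized RMI for which the integral is only improper.*

Let $x_k=\exp(4^k)$ and
$$\alpha=\delta_0+\sum_{k\ge1}2^{-k}\delta_{x_k},\qquad\nu_t(dv)=(t\wedge1)\frac{e^{-v}}v\,dv+(t-1)^+\delta_1(dv).\tag{6}$$
The assumptions of Section 2 are met, with $a=2$.

**PROPOSITION 4.** *For the normalized RMI determined by* (6), *the function $f(x)=x$ satisfies the conditions of Proposition 1, but* (4) *fails for every $\sigma\in\mathbb R$.*

The improper integral still converges, by Proposition 2. Hence the positive and negative parts of the integrand both have infinite integral on $(0,T)$, and the Lebesgue integral is undefined.

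The step of RLP that fails is the last one in their proof of Proposition 2, where
$$\int_0^{+\infty}|\sin z|\;\nu\{|g_\sigma|>z/\varepsilon\}\,dz$$
is asserted to be finite. By Tonelli's theorem this equals $\nu\big(\int_0^{\varepsilon|g_\sigma|}|\sin z|\,dz\big)$. It is therefore infinite whenever $\int_{\{|g_\sigma|>1\}}|g_\sigma|\,d\nu=+\infty$, which Proposition 1 does not exclude.

## APPENDIX

Let $h=\sum_{i=1}^kc_i\mathbb 1_{B_i}$, where the $c_i$ are complex and the $B_i$ are disjoint sets of finite $\nu$-measure. Independence and the Poisson generating function give
$$E\big[e^{J(h)}\big]=\prod_{i=1}^k\exp\{(e^{c_i}-1)\nu(B_i)\}=\exp\{\nu(e^h-1)\}.\tag{A.1}$$
Every real measurable $g$ is the pointwise limit of real functions $h_n$ of this form with $|h_n|\uparrow|g|$. Indeed, by (1), it suffices to multiply the usual dyadic approximations of $g$ by $\mathbb 1_{\{v>1/n\}}$.

**PROOF OF PROPOSITION 1.** Write $g=g_0$ and take $h_n$ as above.

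(i)⇒(ii). Since $J|g|$ is a.s. finite, (A.1) gives
$$0<E\big[e^{-\lambda J|g|}\big]\le E\big[e^{-\lambda J|h_n|}\big]=\exp\{-\nu(1-e^{-\lambda|h_n|})\}.$$
The integrals on the right are thus bounded in $n$, and (ii) follows by monotone convergence.

(ii)⇒(iii). Both $1-\cos u$ and $|\sin u|$ are at most $2(1\wedge|u|)\le4(1-e^{-|u|})$.

(iii)⇒(iv). For every real $y$,
$$\int_0^1|\sin(ty)|\,dt\ge\tfrac14(1\wedge|y|).\tag{A.2}$$
If $|y|\le1$, this follows from $|\sin(ty)|\ge t|y|/2$. If $|y|>1$, it follows from $\int_0^1\sin^2(ty)\,dt=\frac12-\frac{\sin2y}{4y}\ge\frac14$.

The measurable function $t\mapsto\nu|\sin(tg)|$ is finite on $(0,1)$. It is therefore bounded by some constant $M$ on a set $D\subset(0,1)$ of Lebesgue measure at least $7/8$. The integrand in (A.2) never exceeds $1\wedge|y|$, so its integral over $D$ is at least $(\frac14-\frac18)(1\wedge|y|)$. By Tonelli's theorem,
$$\tfrac18\,\nu(1\wedge|g|)\le\int_D\nu|\sin(tg)|\,dt\le M.$$

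(iv)⇒(i). The series $\sum_j\big(1\wedge|g(X_j,V_j)|\big)$ has expectation $\nu(1\wedge|g|)<+\infty$, so it converges a.s. It then differs in only finitely many terms from $\sum_j|g(X_j,V_j)|=\tilde\xi|f|$, which must also converge. □

**PROOF OF PROPOSITION 2.** Write $g=g_\sigma$ and take $h_n$ as above. Proposition 1, applied to $f-\sigma$, gives $J|g|<+\infty$ a.s. and $\nu(1\wedge|g|)<+\infty$. Set
$$Y:=J(g)=\tilde\xi(\mathbb R)\,\big(\tilde\varphi(f)-\sigma\big).$$
Since $|h_n|\le|g|$, we have $J(h_n)\to Y$ a.s. and $|e^{ith_n}-1|\le(2+|t|)(1\wedge|g|)$. Dominated convergence on both sides of (A.1), with $h=ith_n$, yields
$$E\big[e^{itY}\big]=\exp\{\nu(e^{itg}-1)\}=e^{-C_\sigma(t)+iS_\sigma(t)}.$$
Take imaginary parts, divide by $t$ and integrate over $[\varepsilon,T]$. On this interval $|\sin(tY)|/t\le1/\varepsilon$, so Fubini's theorem gives
$$\int_\varepsilon^T\frac1t\,e^{-C_\sigma(t)}\sin S_\sigma(t)\,dt=E\big[\operatorname{Si}(TY)-\operatorname{Si}(\varepsilon Y)\big].$$
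Because $\operatorname{Si}$ is bounded, the right-hand side tends to $E[\operatorname{Si}(TY)]$ as $\varepsilon\downarrow0$. As $T\uparrow+\infty$, this in turn tends to
$$\frac\pi2\big[P\{Y>0\}-P\{Y<0\}\big]=\frac\pi2\big[1-\mathbb F(\sigma)-\mathbb F(\sigma-0)\big],$$
which proves (3). □

The main result is now established. The two remaining proofs concern only the examples.

**PROOF OF PROPOSITION 3.** For $\alpha$-almost every $x$ we have $\int(1\wedge v)r(x,v)\,dv<+\infty$. For such $x$ and any $b>0$, the following integral converges absolutely, and the classical pairing of consecutive arches of the sine gives
$$\int_0^{+\infty}\sin(bv)\,r(x,v)\,dv=\sum_{k\ge0}\int_{2k\pi/b}^{(2k+1)\pi/b}\sin(bv)\,\big[r(x,v)-r(x,v+\pi/b)\big]\,dv\ge0.$$
Taking $b=t|f(x)-\sigma|$ and integrating with respect to $\alpha$, we obtain $|S_\sigma(t)|\le\nu(\sin(t|g_\sigma|))$ for $t>0$.

For $\varepsilon\le t\le1$ we have $|\sin(tg_\sigma)|/t\le(1\wedge|g_\sigma|)/\varepsilon$, so Fubini's theorem applies. With $K=\sup|\operatorname{Si}|$, and since $|\operatorname{Si}'|\le1$,
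$$\int_\varepsilon^1\frac{|S_\sigma(t)|}t\,dt\le\nu\big(\operatorname{Si}(|g_\sigma|)-\operatorname{Si}(\varepsilon|g_\sigma|)\big)\le\nu\big(2K\wedge|g_\sigma|\big)<+\infty.$$
The last bound does not depend on $\varepsilon$, and (4) follows. □

**PROOF OF PROPOSITION 4.** The map $G_\alpha$ sends $(0,1]$ to $0$, and sends a subinterval of $(1,2)$ of length $2^{-k}$ to $x_k$. Hence
$$\nu(dx\,dv)=\delta_0(dx)\frac{e^{-v}}v\,dv+\sum_{k\ge1}2^{-k}\delta_{(x_k,1)}(dx\,dv).$$
For $f(x)=x$ this gives $\nu(1\wedge|g_0|)=1$, so (iv) holds. Moreover,
$$|S_\sigma(t)-S_0(t)|\le t|\sigma|\int v\,d\nu=2t|\sigma|,\qquad t>0.$$
It is thus enough to disprove (4) for $S_0(t)=\sum_j2^{-j}\sin(tx_j)$.

The function $L(y):=\int_0^y(1-\cos u)u^{-1}\,du$ is nondecreasing on $[0,+\infty)$, and $L(y)=\log y+O(1)$ as $y\to+\infty$. For all $j$ and $k$,
$$\int_0^1\frac{\sin(tx_j)\sin(tx_k)}t\,dt=\frac12\big[L(x_j+x_k)-L(|x_j-x_k|)\big]\ge0.$$
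These integrands are bounded in modulus by $x_k$, so we may sum over $j$ with weights $2^{-j}$ under the integral sign. Keeping only the term $j=k$, we find
$$\int_0^1\frac{|S_0(t)|}t\,dt\ge\int_0^1\frac{S_0(t)\sin(tx_k)}t\,dt\ge2^{-k-1}L(2x_k)=2^{-k-1}\big(4^k+O(1)\big).$$
The right-hand side tends to $+\infty$ with $k$. □

## REFERENCES

GIL-PELAEZ, J. (1951). Note on the inversion theorem. *Biometrika* **38** 481–482.

GURLAND, J. (1948). Inversion formulae for the distribution of ratios. *Ann. Math. Statist.* **19** 228–237.

JAMES, L. F., LIJOI, A. and PRÜNSTER, I. (2010). On the posterior distribution of classes of random means. *Bernoulli* **16** 155–180.

KINGMAN, J. F. C. (1993). *Poisson Processes.* Oxford Univ. Press.

LIJOI, A. and PRÜNSTER, I. (2009). Distributional properties of means of random probability measures. *Statist. Surv.* **3** 47–95.

NIETO-BARAJAS, L. E., PRÜNSTER, I. and WALKER, S. G. (2004). Normalized random measures driven by increasing additive processes. *Ann. Statist.* **32** 2343–2360.

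PITMAN, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. Preprint, arXiv:1804.07896.

REGAZZINI, E., GUGLIELMI, A. and DI NUNNO, G. (2002). Theory and numerical analysis for exact distributions of functionals of a Dirichlet process. *Ann. Statist.* **30** 1376–1411.

REGAZZINI, E., LIJOI, A. and PRÜNSTER, I. (2003). Distributional results for means of normalized random measures with independent increments. *Ann. Statist.* **31** 560–585.

WENDEL, J. G. (1961). The non-absolute convergence of Gil-Pelaez' inversion integral. *Ann. Math. Statist.* **32** 338–339.

ZYGMUND, A. (1959). *Trigonometric Series* **1**, 2nd ed. Cambridge Univ. Press.
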